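# ON KAPLAN-MEIER DENSITY ESTIMATORS OVER ADAPTIVE INTERVALS: THE EXACT THRESHOLD FOR CONSISTENCY UNDER EVERY CENSORING DISTRIBUTION

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider right-censored data whose lifetimes have cdf $F$ and a uniformly continuous density $f$. Smooth both $F$ and its Kaplan-Meier estimator with a smooth, compactly supported probability kernel $K$ and a bandwidth $a_n\to0$. Let $D_n$ be the largest absolute difference between the two to the left of $\tau_n-a_n$, where $\tau_n$ is the $k_n$-th largest observation and $k_n/n\to0$. We show that $D_n\to0$ a.s. under every censoring distribution if and only if $k_na_n/\log(1/a_n)\to\infty$. In particular, $k_n$ may tend to infinity arbitrarily slowly. If this condition holds and $\log\log k_n=o(\log(1/a_n))$, then the limsup of $\sqrt{k_na_n/(2\log(1/a_n))}\,D_n$ is a.s. at most $\|K\|_2\|f(1-F)\|_\infty^{1/2}$. For each such pair of sequences we construct an infinitely differentiable censoring distribution that gives equality. The worst case error at the threshold is also computed.

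*AMS subject classifications.* Primary: 62G07, 62N02, 60F15; Secondary: 60E15, 62G30.

*Key words and phrases:* Censored data, kernel density estimators, strong consistency, lower bounds, sequential ranks, reverse martingales.

## 1. Introduction

We work with two independent i.i.d. sequences: lifetimes $X_i$, with cdf $F=1-S$ and bounded density $f$, and censoring times $Y_i$, with an arbitrary cdf $G$. The observations are $Z_i=X_i\wedge Y_i$ and $\delta_i=I_{X_i\le Y_i}$. Almost surely, no uncensored observation is tied with another observation. Put $R_n(x)=\#\{i\le n:Z_i\ge x\}$ and let $\tau_{n,k}$ be the $k$-th largest of $Z_1,\dots,Z_n$, so that $x\le\tau_{n,k}$ means $R_n(x)\ge k$. The Kaplan-Meier (1958) estimator is given by

$$\hat S_n(x)=1-\hat F_n(x)=\prod_{i\le n:\,Z_i\le x}\Big(1-\frac{\delta_i}{R_n(Z_i)}\Big).$$

Throughout, $K$ is a probability density that vanishes off $[-1,1]$ and has a bounded derivative on $\mathbf R$. We set

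$$f_{n,a}(t)=\frac1a\int K\Big(\frac{t-x}a\Big)d\hat F_n(x),\qquad \bar f_a(t)=\frac1a\int K\Big(\frac{t-x}a\Big)dF(x),$$

and study

$$D_n(k,a)=\sup_{t\le\tau_{n,k}-a}|f_{n,a}(t)-\bar f_a(t)|,\qquad D_n=D_n(k_n,a_n).$$

For complete data, the exact a.s. size of such deviations is known from Stute (1982), Deheuvels and Mason (1992) and Giné and Guillou (2002). Einmahl and Mason (2005) give bounds that are uniform in the bandwidth. For censored data on a fixed interval, exact laws are due to Diehl and Stute (1988) and Deheuvels and Einmahl (2000). Intervals ending at $\tau_{n,k_n}$ were used for $\hat F_n$ by Stute (1994), Csörgő (1996) and Giné and Guillou (1999). Giné and Guillou (2001) brought them to density estimation and proved that

$$D_n=O\Bigg(\sqrt{\frac{\log(1/a_n)\vee\log(n/k_n)}{k_na_n}}\Bigg)\quad\text{a.s.}\tag{1.1}$$

To our knowledge this is the best published bound for $D_n$. Among its hypotheses are monotonicity and regularity of the sequences, convergence to zero of the right side, and $a_n\log^2(n/k_n)\to0$. The last two force $k_n/(\log n)^3\to\infty$.

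Our purpose is to find out how far the interval in (1.1) can be extended, and the bound reduced, if the conclusion is to hold whatever $G$ may be. Let $f$ be uniformly continuous and let $a_n\to0$ and $k_n/n\to0$, the sequences being nonrandom but otherwise arbitrary. Corollary 3.4 states that $D_n\to0$ a.s. for every $G$ if and only if

$$\gamma_n:=\frac{\log(1/a_n)}{k_na_n}\to0.\tag{1.2}$$

If (1.2) holds and $\log\log k_n=o(\log(1/a_n))$, then for every $G$

$$\limsup_{n\to\infty}\sqrt{\frac{k_na_n}{2\log(1/a_n)}}\;D_n\le\|K\|_2\,\|fS\|_\infty^{1/2}\quad\text{a.s.},\tag{1.3}$$

with equality for some $G$ of class $C^\infty$ that depends on the sequences. We also find the exact worst case error when $\gamma_n$ has a finite positive limit. The upper bounds (Theorem 3.2) need only a bounded $f$ and are uniform in $n$, $k$ and $a$. The examples are built in Theorem 3.3. Proposition 3.5 shows that, for Hölder densities of order at most one, no other estimator has a better rate valid for all $G$.

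Thus the sample size plays no role, not even through $\log\log n$. For instance, $k_n\sim\log\log\log n$ and $a_n=k_n^{-1/3}$ are allowed. The proof of (1.1) cannot reach such sequences. It replaces $R_n(x)$ by its mean, and the ratio of the two no longer tends to one a.s. at the end of the interval when $k_n$ is of order $\log\log n$ (Kiefer, 1972).

We proceed without linearization. From the infinite sequence of censored observations we extract one complete sample of size $k$, and show that every $\hat F_n$, up to $\tau_{n,k}$, is a conditional expectation of its empirical cdf. The construction draws on Efron's (1967) redistribution to the right, on the independence of sequential ranks (Rényi, 1962), and on Ignatov's theorem on $k$-records (see Goldie and Rogers, 1984). Mauro (1985) compared first moments of Kaplan-Meier integrals with their uncensored counterparts. Reverse martingales in $n$ were applied to these integrals by Stute and Wang (1993). The exponential bounds of Bitouzé, Laurent and Massart (1999) and Goldberg (2019) concern one sample size and involve $G$ or its estimator. The bounds below hold for all sample sizes at once.

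## 2. A comparison with complete samples and other preliminaries

Let $P$ be the law of $X_1$ and $P_k$ the empirical measure of $k$ independent variables with law $P$. We write $\mu\varphi=\int\varphi\,d\mu$ and $\|\mu\|_{\mathcal F}=\sup_{\varphi\in\mathcal F}|\mu\varphi|$. Let $J=\{x:\Pr(Z_1\ge x)>0\}$. Let $\mathcal G_n$ be the $\sigma$-algebra generated by the empirical measure of $(Z_i,\delta_i)$, $i\le n$, and by the pairs $(Z_i,\delta_i)$, $i>n$. These $\sigma$-algebras decrease with $n$.

**Proposition 2.1.** *For each $k$ there is a random measure $\mu_k$ on $J$, determined by the sequence $(Z_i,\delta_i)_{i\ge1}$, such that:*

*a) $\mu_k$ has the law of the restriction of $P_k$ to $J$;*

*b) if $n\ge k$, $x\in J$, and $\varphi$ is a bounded Borel function vanishing on $(x,\infty)$, then*

$$E(\mu_k\varphi\mid\mathcal G_n)=\int\varphi\,d\hat F_n\quad\text{a.s. on }\{x\le\tau_{n,k}\}.$$

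*Proof.* Let $r_i=R_i(Z_i)$. This is the position of $i$ in the increasing list of the indices $j$ with $Z_j\ge Z_i$. For $x\in J$ we have $R_i(x)\to\infty$ a.s., so only finitely many $i$ satisfy both $Z_i\le x$ and $r_i\le k$.

We may therefore define a right continuous step function $L$ on $J$ as follows. Start with $L=k$ near $-\infty$ and visit, from left to right, the uncensored observations with $r_i\le k$. At $Z_i$, lower $L$ by one if $r_i\le L(Z_i-)$, and otherwise leave it unchanged. Then $L\ge0$, and we set $\mu_k=-dL/k$.

a) Let $\Lambda=-\log S$ and $N_i(x)=\delta_iI_{Z_i\le x}$, and let $\mathcal H_x$ record the failures and censorings of all subjects up to time $x$. Each process $N_i(x)-\int_{-\infty}^xI_{Z_i\ge y}\,d\Lambda(y)$ is a martingale for the filtration of subject $i$ (Fleming and Harrington, 1991, Theorem 1.3.1). By independence it is an $\mathcal H_x$-martingale. Now

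$$k-L(x)=\sum_i\int_{(-\infty,x]}I_{R_i(y)\le L(y-)}\,dN_i(y),$$

and the integrands are predictable. For $y\in J$, exactly $L(y-)$ indices satisfy both $Z_i\ge y$ and $R_i(y)\le L(y-)$. By monotone convergence,

$$M(x)=k-L(x)-\int_{-\infty}^xL(y-)\,d\Lambda(y),\qquad x\in J,$$

is a martingale.

Fix $y\in J$ and $0<z<1$, and put $q(x)=1-zS(y)/S(x)$ for $x\le y$. Since $dq=-(1-q)\,d\Lambda$,

$$d\big(q(x)^{L(x)}\big)=q(x)^{L(x-)-1}(1-q(x))\,dM(x).$$

The integrand is bounded, so $E((1-z)^{L(y)}\mid\mathcal H_x)=q(x)^{L(x)}$. Hence, given $\mathcal H_x$, the variable $L(y)$ is binomial with parameters $L(x)$ and $S(y)/S(x)$. The process $kP_k(x,\infty)$ has the same transitions and also starts from $k$, which proves a).

b) If $i>n$ and $Z_i\le\tau_{n,k}$, then $r_i\ge R_n(Z_i)+1>k$. So, up to $\tau_{n,k}$, the function $L$ can jump only at the uncensored values $z_1<\dots<z_m\le\tau_{n,k}$ found among the first $n$ observations. Let $r_{(j)}$ be the value of $r_i$ for the subject that fails at $z_j$.

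Given $\mathcal G_n$, the first $n$ observations are arranged in uniformly random order. Therefore $r_{(j)}$ is uniform on $\{1,\dots,R_n(z_j)\}$, and it is independent of the relative order of the subjects $i\le n$ with $Z_i>z_j$. That order determines $r_{(j+1)},\dots,r_{(m)}$, so the $r_{(j)}$ are conditionally independent.

The variable $L(z_j-)$ is a function of $r_{(1)},\dots,r_{(j-1)}$, and $L(z_j-)\le k\le R_n(z_j)$. Consequently

$$E(L(z_j)\mid\mathcal G_n)=\Big(1-\frac1{R_n(z_j)}\Big)E(L(z_j-)\mid\mathcal G_n).$$

By induction $E(L(z_j)\mid\mathcal G_n)=k\hat S_n(z_j)$. Thus the conditional expectation of $\mu_k\{z_j\}$ is the jump of $\hat F_n$ at $z_j$. □

For a countable, uniformly bounded class $\mathcal F$ of Borel functions, define (with $\sup\emptyset=0$)

$$\Delta_{n,k}(\mathcal F)=\sup\Big\{\Big|\int\varphi\,d(\hat F_n-F)\Big|:\ \varphi\in\mathcal F,\ \varphi=0\text{ on }(\tau_{n,k},\infty)\Big\}.$$

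**Proposition 2.2.** *Let $\Phi:[0,\infty)\to[0,\infty)$ be convex and nondecreasing. For every $G$, every $k$ and every $y>0$,*

$$\Phi(y)\Pr\Big\{\sup_{n\ge k}\Delta_{n,k}(\mathcal F)>y\Big\}\le E\,\Phi\big(\|P_k-P\|_{\mathcal F}\big).\tag{2.1}$$

*The right side also bounds $E\,\Phi(\Delta_{n,k}(\mathcal F))$ for each $n\ge k$.*

*Proof.* Let $W$ be the supremum of $|\mu_k\varphi-P\varphi|$ over the $\varphi\in\mathcal F$ that vanish to the right of some point of $J$. Since $\tau_{n,k}\in J$ a.s., Proposition 2.1 b) and Jensen's inequality give

$$\Phi(\Delta_{n,k}(\mathcal F))\le E(\Phi(W)\mid\mathcal G_n)\quad\text{a.s.}$$

The right side is a nonnegative reverse martingale. By Proposition 2.1 a), its mean is at most $E\Phi(\|P_k-P\|_{\mathcal F})$. Doob's inequality gives (2.1). □

For example, take the single function $I_{(-\infty,s]}$ and $\Phi(u)=e^{4kyu}$. Hoeffding's bound on the binomial Laplace transform yields

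$$\Pr\big\{|\hat S_n(s)-S(s)|>y\text{ for some }n\text{ with }R_n(s)\ge k\big\}\le2e^{-2ky^2}.\tag{2.2}$$

Next we introduce the function that measures the error. For $p,\gamma\ge0$ let

$$\Psi(\lambda)=\int\big(e^{\lambda K(u)}-1-\lambda K(u)\big)du,\qquad B(p,\gamma)=\inf_{\lambda>0}\frac{\gamma+p\Psi(\lambda)}\lambda.$$

The function $B$ is nonnegative, concave, upper semicontinuous and zero on the axes. Hence it is continuous, and subadditive in $\gamma$. It is also nondecreasing in each variable and homogeneous of degree one, so for $\rho>0$

$$B(p',\gamma')\ge\rho B(p,\gamma)\quad\text{whenever }p'\ge\rho p,\ \gamma'\ge\rho\gamma.\tag{2.3}$$

The ratio $2\Psi(\lambda)/(\lambda^2\|K\|_2^2)$ is at least $1$, and it is at most $(1-\lambda\|K\|_\infty/3)^{-1}$ for $\lambda<3/\|K\|_\infty$. It follows that

$$0\le B(p,\gamma)-\|K\|_2\sqrt{2p\gamma}\le\|K\|_\infty\gamma/3.\tag{2.4}$$

For $p,\gamma>0$ the infimum is attained at a unique $\lambda$, which satisfies

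$$p\big(\lambda\Psi'(\lambda)-\Psi(\lambda)\big)=\gamma,\qquad B(p,\gamma)=p\Psi'(\lambda).\tag{2.5}$$

The power series of $\Psi$ shows that $\lambda\asymp\sqrt\gamma$ when $p$ is fixed and $\gamma$ is bounded.

The next two lemmas concern complete samples, and in them $P$ is any law with a density $g$. Estimates of this kind underlie Stute (1982) and Deheuvels and Mason (1992). We prove the versions we need, which involve no regularity of the bandwidths. A *window* is an interval $(t-a,t+a)$.

**Lemma 2.3.** *Suppose $g\le p$ on an interval $A$, and let $1<\theta\le2$ and $0<h\le1$. Let $\mathcal K_h$ consist of the functions $K((t-\cdot)/a)I_A$, with $t$ and $a$ rational and $h/\theta\le a\le h$. Then, for $0<\lambda\le\lambda_0$,*

$$E\exp\big(\lambda k\|P_k-P\|_{\mathcal K_h}\big)\le\frac Ch(1+\lambda^2kh)^4\exp\big(khp\Psi(\lambda)\big),$$

*where $C$ depends only on $K$, $p$, $\theta$ and $\lambda_0$.*

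*Proof.* Put $\varphi_{u,v}(x)=K((u-x/h)/v)I_A(x)$ and $V(u,v)=k(P_k-P)\varphi_{u,v}$. For $j\in\mathbf Z$ let $Q_j=[j,j+1]\times[1/\theta,1]$. When $(u,v)\in Q_j$, the function $\varphi_{u,v}$ and its derivatives in $u$ and $v$ are bounded by $C$ and vanish off $A_j=A\cap[(j-1)h,(j+2)h]$. The numbers $\pi_j=P(A_j)$ satisfy $\pi_j\le3ph$ and $\sum_j\pi_j\le3$.

Morrey's inequality states that $\sup_{Q_j}w^4\le C\int_{Q_j}(w^4+|\nabla w|^4)$ for Lipschitz functions $w$. Apply it to $w=\sinh(\lambda V/4)$. Using $e^{|y|}\le1+2|\sinh y|$, $|\sinh y|\le|y|e^{|y|}$ and $\cosh y\le e^{|y|}$, we get

$$\sup_{u,v}e^{\lambda|V|}\le C+C\sum_j\int_{Q_j}\sum_U(\lambda U)^4\big(e^{\lambda V}+e^{-\lambda V}\big)\,du\,dv,\tag{2.6}$$

where $U$ runs over $V$, $\partial_uV$ and $\partial_vV$.

Fix $(u,v)\in Q_j$ and a sign, and write $\varphi=\varphi_{u,v}$. Since $e^{-y}-1+y\le e^y-1-y$ for $y\ge0$,

$$Ee^{\pm\lambda V}\le\exp\big(kP(e^{\lambda\varphi}-1-\lambda\varphi)\big)\le\exp\big(khp\Psi(\lambda)\big).$$

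Moreover $E(U^4e^{\pm\lambda V})=Ee^{\pm\lambda V}\,\tilde EU^4$, where $\tilde E$ refers to i.i.d. sampling from $d\tilde P=e^{\pm\lambda\varphi}dP/Pe^{\pm\lambda\varphi}$.

Each $U$ has the form $k(P_k-P)\psi$ with $|\psi|\le CI_{A_j}$, and $|d\tilde P/dP-1|\le C\lambda$. Hence $|\tilde EU|\le C\lambda k\pi_j$, and the fourth central moment of $U$ under $\tilde E$ is at most $C(k\pi_j+k^2\pi_j^2)$. With $z=\lambda^2k\pi_j$ this gives

$$\lambda^4\tilde EU^4\le C(z+z^2+z^4)\le C\lambda^2k\pi_j(1+\lambda^2kh)^3.$$

Take expectations in (2.6) and sum over $j$. □

**Lemma 2.4.** *Suppose $g$ is continuous at a point $x_0$ of an open interval $A$, with $p=g(x_0)>0$. Let $m\to\infty$ and $a\to0$ along a sequence, and put $\gamma=\log(1/a)/(ma)$ and*

$$T=\sup\big\{a^{-1}|(P_m-P)K((t-\cdot)/a)|:\ (t-a,t+a)\subset A\big\}.$$

*Let $0<\rho<1$. If $\gamma$ stays bounded, then $\Pr\{T\ge\rho B(p,\gamma)\}\to1$. If $\gamma\to\infty$, then $\Pr\{T\ge\rho p\}\to1$.*

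*Proof.* Take $N=\lfloor1/(a\log(1/a))\rfloor$ disjoint windows within distance $2/\log(1/a)$ of $x_0$. On them $g\to p$ uniformly. Let $\varphi_1,\dots,\varphi_N$ be the corresponding functions $K((t-\cdot)/a)$, and let $V_j=m(P_m-P)\varphi_j$.

A nonnegative random vector with at most one nonzero coordinate is negatively associated. Indeed, two increasing functions of disjoint sets of coordinates, normalized to vanish at the origin, are nonnegative and have product zero. Sums of independent negatively associated vectors are negatively associated, and such vectors satisfy

$$\Pr\bigcap_j\{V_j\le y_j\}\le\prod_j\Pr\{V_j\le y_j\},\qquad\Pr\bigcap_j\{V_j>y_j\}\le\prod_j\Pr\{V_j>y_j\}\tag{2.7}$$

(Joag-Dev and Proschan, 1983). So (2.7) holds for our $V_j$.

If $\gamma\to\infty$, then $\Pr\{P_m\varphi_j=0\}\ge(1-3pa)^m=a^{o(1)}$. By (2.7), with probability tending to one, some $P_m\varphi_j$ is zero. The second claim follows because $P\varphi_j/a\to p$ uniformly in $j$.

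Now let $\gamma$ be bounded and let $\lambda$ be the minimizer for $B(p,\rho\gamma)$. Then $\lambda$ is bounded and $\lambda^2ma\asymp\log(1/a)\to\infty$. Put $\chi(\lambda)=\log Ee^{\lambda V_j}$. Since $Pe^{\lambda\varphi_j}=1+O(\lambda a)$, we have, uniformly in $j$,

$$\begin{aligned}\chi(\lambda)&=mP(e^{\lambda\varphi_j}-1-\lambda\varphi_j)+O(m\lambda^2a^2)\sim map\,\Psi(\lambda),\\ \chi'(\lambda)&=mP\big(\varphi_j(e^{\lambda\varphi_j}-1)\big)+O(m\lambda a^2)\sim map\,\Psi'(\lambda),\end{aligned}$$

and $\chi''(\lambda)=O(ma)$. Under the law tilted by $e^{\lambda V_j}$, the event $|V_j-\chi'|\le2\sqrt{\chi''}$ has probability at least $3/4$. Undoing the tilt and using (2.5),

$$\Pr\big\{V_j\ge\chi'-2\sqrt{\chi''}\big\}\ge\tfrac34\exp\big(\chi-\lambda\chi'-2\lambda\sqrt{\chi''}\big)=a^{\rho+o(1)}.$$

Here $\chi'-2\sqrt{\chi''}\sim maB(p,\rho\gamma)\ge\rho\,maB(p,\gamma)$. By (2.7),

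$$\Pr\{T\le\rho^2B(p,\gamma)\}\le\exp(-Na^{\rho+o(1)})\to0.$$

As $\rho<1$ is arbitrary, the first claim follows. □

## 3. The worst case size of $D_n$

For $k\ge16$ and $0<a\le1$ define

$$\Gamma(k,a)=\frac{\log(1/a)+\log\log k}{ka},\qquad b(\gamma)=\sup_xB\big(f(x),\gamma S(x)\big).$$

By (2.3), $b$ is continuous on $(0,\infty)$. By (2.4),

$$0\le b(\gamma)-\|K\|_2\sqrt{2\gamma\|fS\|_\infty}\le\|K\|_\infty\gamma/3.\tag{3.1}$$

Since (2.1) covers all $n$ at once, blocking is needed only in $k$ and $a$.

**Lemma 3.1.** *Let $f\le p$ on an interval $A$, with $p>0$. Fix $1<\theta\le2$, $\gamma_0<\infty$ and $s\in\mathbf R$. Almost surely, for all large $k$ and all $n\ge k$:*

*a) if $a\le1$, $\Gamma(k,a)\le\gamma_0$, $(t-a,t+a)\subset A$ and $t+a\le\tau_{n,k}$, then*

$$|f_{n,a}(t)-\bar f_a(t)|\le\theta^3B(p,\Gamma(k,a));$$

*b) if $s\le\tau_{n,k}$, then $|\hat S_n(s)-S(s)|\le\sqrt{2(\log\log k)/k}$.*

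*Proof.* Let $m_l=\lceil\theta^l\rceil$ and $h_i=\theta^{-i}$, $i\ge0$. Consider the pairs $(l,i)$ with $m_l\ge16$ and $\Gamma_{li}:=\Gamma(m_l,h_i)\le\theta\gamma_0$, and write $\ell=m_lh_i\Gamma_{li}$. The minimizer $\lambda$ for $B(p,\theta\Gamma_{li})$ is bounded and satisfies $\lambda^2m_lh_i\le C\ell$.

Apply (2.1) with $\Phi(u)=e^{\lambda m_lu}$, and then Lemma 2.3. With $\eta=(\theta-1)/2$ we obtain

$$\Pr\Big\{\sup_{n\ge m_l}\Delta_{n,m_l}(\mathcal K_{h_i})>h_iB(p,\theta\Gamma_{li})\Big\}\le\frac C{h_i}(1+\ell)^4e^{-\theta\ell}\le\frac{C'h_i^\eta}{(\log m_l)^{1+\eta}}.$$

This is summable in $(l,i)$, so a.s. none of these events occurs once $l$ is large.

Given $k$ and $a$, choose $l$ and $i$ with $m_l\le k<\theta m_l$ and $h_i/\theta<a\le h_i$. Then $\tau_{n,k}\le\tau_{n,m_l}$ and $\Gamma_{li}\le\theta\Gamma(k,a)$. Approximating $(t,a)$ by rational pairs $(t',a')$ with $t'+a'\le t+a$, we get

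$$|f_{n,a}(t)-\bar f_a(t)|\le\frac{h_i}aB\big(p,\theta^2\Gamma(k,a)\big)\le\theta^3B(p,\Gamma(k,a)).$$

For b), use (2.2) with $m_l$ in place of $k$ and $y^2=(\log\log m_l)/m_l$. The resulting bounds $2(\log m_l)^{-2}$ are summable. □

The factor $S$ in $b$ comes from restarting the experiment at a time $s$ with $\Pr(Z_1>s)>0$. The observations exceeding $s$, taken in their original order, form another i.i.d. sequence of independently censored data. Its lifetime density is $fI_{(s,\infty)}/S(s)$. Let $f^s_{n,a}$ be the estimator computed from those of them with index at most $n$. For $t-a\ge s$ the product formula gives $f_{n,a}(t)=\hat S_n(s)f^s_{n,a}(t)$, that is,

$$f_{n,a}(t)-\bar f_a(t)=\hat S_n(s)\Big(f^s_{n,a}(t)-\frac{\bar f_a(t)}{S(s)}\Big)+\Big(\frac{\hat S_n(s)}{S(s)}-1\Big)\bar f_a(t).\tag{3.2}$$

We allow $s=-\infty$, where the identity is trivial.

**Theorem 3.2.** *Let $f$ be bounded, $G$ arbitrary and $0<\gamma_0<\infty$. Then, almost surely,*

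$$\lim_{r\to\infty}\ \sup\Big\{\frac{D_n(k,a)}{b(\Gamma(k,a))}:\ n\ge k\ge r,\ \ 0<a\le\frac1r,\ \ \Gamma(k,a)\le\gamma_0\Big\}\le1.$$

*Proof.* Fix $1<\theta\le2$ and an integer $q\ge3$. Choose $-\infty=s_0<s_1<\dots<s_q=\infty$ with $F(s_j)=j/q$. For $0\le j\le q-2$ let $A_j=(s_j,s_{j+2})$ and $p_j=\sup_{A_j}f>0$. When $2a\|f\|_\infty\le1/q$, every window lies in some $A_j$.

Suppose $(t-a,t+a)\subset A_j$ and $t+a\le\tau_{n,k}$. Then $\tau_{n,k}>s_j$, so we may assume $\Pr(Z_1>s_j)>0$, and $\tau_{n,k}$ is also the $k$-th largest observation in the sample restarted at $s_j$. Apply Lemma 3.1 a) to the restarted sequence, with $p=p_j/S(s_j)$, and Lemma 3.1 b) to the original one. Write $\Gamma=\Gamma(k,a)$ and note that $(\log\log k)/k\le a\Gamma$. By (3.2) and homogeneity, a.s. for all large $k$ and all such $n$, $a$, $t$,

$$|f_{n,a}(t)-\bar f_a(t)|\le\theta^4B\big(p_j,\Gamma S(s_j)\big)+q\|f\|_\infty\sqrt{a\Gamma}.$$

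On $A_j$ we have $S(s_j)\le S(x)+2/q$. Continuity and subadditivity of $B$, together with (2.4), give

$$B\big(p_j,\Gamma S(s_j)\big)\le b(\Gamma)+B\big(\|f\|_\infty,2\Gamma/q\big)\le b(\Gamma)+C\sqrt{\Gamma/q},$$

with $C$ independent of $q$. By (3.1), $b(\Gamma)/\sqrt\Gamma$ is bounded away from zero. The limit in the theorem is therefore at most $\theta^4(1+C'q^{-1/2})$ a.s. Let $\theta\downarrow1$ and $q\to\infty$ along sequences. □

We come to the examples. The censoring distribution will be a smooth staircase. Each flat step is adjusted to one sample size $n$, at which slightly more than $k_n$ subjects cross it and none is censored on it.

**Theorem 3.3.** *Let $f$ be uniformly continuous, and let $a_n\to0$ and $1\le k_n=o(n)$ be nonrandom. Suppose that $\gamma_n=\log(1/a_n)/(k_na_n)$ tends to $\gamma\in[0,\infty]$ along an infinite set $\mathcal N$ of integers. Then there are a cdf $G\in C^\infty(\mathbf R)$ and a nonrandom sequence $n_j\uparrow\infty$ in $\mathcal N$ such that, almost surely,*

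$$\liminf_j\frac{D_{n_j}}{b(\gamma_{n_j})}\ge1\ \ \text{if }\gamma<\infty,\qquad\liminf_jD_{n_j}\ge\|f\|_\infty\ \ \text{if }\gamma=\infty.$$

*Proof.* All limits in $n$ are taken along $\mathcal N$. We may assume $k_n\to\infty$. This is automatic if $\gamma<\infty$. If $\gamma=\infty$, replace $k_n$ by $k_n\vee\lfloor(n\wedge a_n^{-1})^{1/2}\rfloor$, which preserves the hypotheses and can only decrease $D_n$.

*Location of the steps.* A uniformly continuous density vanishes at infinity. So we can choose a point $x^*$ that maximizes $fS$ if $\gamma=0$, $B(f,\gamma S)$ if $0<\gamma<\infty$, and $f$ if $\gamma=\infty$. In each case $f(x^*)>0$, hence $S(x^*)>0$. If $\gamma<\infty$, then by (2.4) and (3.1), or by continuity,

$$B\big(f(x^*),\gamma_nS(x^*)\big)/b(\gamma_n)\to1.\tag{3.3}$$

Let $u_j=x^*-2\cdot4^{-j}$ and $v_j=x^*-4^{-j}$, and let $x_j$ be their midpoint. We consider only $j\ge j_0$, where $j_0\ge2$ is such that $f>0$ on $[u_{j_0},x^*]$. Let $\mathcal C_{j,n}$ be the set of continuous cdf's $G$ for which

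$$1-G=w_{j,n}:=\frac{(1+1/j)k_n}{nS(v_j)}\quad\text{on }[u_j,v_j].\tag{3.4}$$

For fixed $j$, $w_{j,n}\to0$.

*One step.* Fix $j$ and let $n\to\infty$. The statements that follow are uniform over $G\in\mathcal C_{j,n}$.

The variables $R_n(v_j)$ and $m=R_n(u_j)$ are binomial, with means $(1+1/j)k_n$ and $d_jk_n$, where $d_j=(1+1/j)S(u_j)/S(v_j)$. Hence $\Pr\{\tau_{n,k_n}\ge v_j\}\to1$ and $m/k_n\to d_j$ in probability. By (2.2), $\hat S_n(u_j)-S(u_j)=O_P(k_n^{-1/2})$. The last term of (3.2), with $s=u_j$, is therefore $o_P(1\wedge\sqrt{\gamma_n})$ uniformly in $t$.

Given $m$, the subjects that pass $u_j$ have i.i.d. lifetimes with density $fI_{(u_j,\infty)}/S(u_j)$, and none of them is censored in $(u_j,v_j]$. For windows inside $(u_j,v_j)$, then, $f^{u_j}_{n,a_n}$ is the ordinary kernel estimator based on these $m$ lifetimes. Lemma 2.4 holds along every sequence, so it applies uniformly for $k_n\le m\le2d_jk_n$, with $p=f(x_j)/S(u_j)$. Combining it with (3.2) and (2.3), we find that, with probability tending to one,

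$$D_n\ge(1-1/j)\times\begin{cases}B\big(f(x_j),\gamma_nS(u_j)/d_j\big)&\text{if }\gamma<\infty,\\ f(x_j)&\text{if }\gamma=\infty.\end{cases}\tag{3.5}$$

*The staircase.* Put $w_{j_0-1}=1$. Choose $n_j\in\mathcal N$ inductively, increasing and so large that $w_j:=w_{j,n_j}\le w_{j-1}\wedge2^{-j^2}$ and that, for every $G\in\mathcal C_{j,n_j}$, inequality (3.5) fails at $n_j$ with probability at most $2^{-j}$.

Let $1-G$ equal $1$ on $(-\infty,v_{j_0-1}]$, $w_j$ on $[u_j,v_j]$, and $0$ on $[x^*,\infty)$. On the gaps $[v_{j-1},u_j]$, interpolate with rescaled copies of one monotone $C^\infty$ function that is constant near both ends. The $r$-th derivative of $G$ on the $j$-th gap is $O(4^{rj}2^{-(j-1)^2})$, which tends to zero for each $r$. So $G$ is a $C^\infty$ cdf, and it belongs to every $\mathcal C_{j,n_j}$.

By Borel-Cantelli, a.s. (3.5) holds at $n_j$ for all large $j$. Since $f(x_j)\to f(x^*)$ and $S(u_j)/d_j\to S(x^*)$, the theorem follows from (2.3) and (3.3). □

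**Corollary 3.4.** *Let $f$ be uniformly continuous, and let $a_n\to0$ and $1\le k_n=o(n)$ be nonrandom.*

*a) The following are equivalent: (i) $k_na_n/\log(1/a_n)\to\infty$; (ii) $D_n\to0$ a.s. for every $G$; (iii) $D_n\to0$ in probability for every $G$ of class $C^\infty$.*

*b) If (i) holds and $\log\log k_n=o(\log(1/a_n))$, then (1.3) holds for every $G$, with a.s. equality for some $G$ of class $C^\infty$.*

*c) If $\gamma_n\to\gamma\in(0,\infty)$, then for every $G$*

$$\limsup_nD_n\le\sup_x\ \inf_{\lambda>0}\frac{\gamma S(x)+f(x)\Psi(\lambda)}\lambda\quad\text{a.s.},$$

*with a.s. equality for some $G$ of class $C^\infty$.*

*Proof.* Under (i), $k_n\to\infty$ and $\log k_n=\log(k_na_n)+\log(1/a_n)=o(k_na_n)$. Hence $\Gamma(k_n,a_n)\to0$, and (ii) follows from Theorem 3.2 and (3.1). Clearly (ii) implies (iii). If (i) fails, $\gamma_n$ has a subsequential limit in $(0,\infty]$, and Theorem 3.3 contradicts (iii).

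In b), $\Gamma(k_n,a_n)\sim\gamma_n$ by hypothesis. The same is true in c), because there $\log k_n\sim\log(1/a_n)$. Both parts now follow from Theorems 3.2 and 3.3, using (3.1) for b) and the continuity of $b$ for c). □

The same staircases limit what any estimator can do. For $0<\beta\le1$, let $\Sigma$ be the set of densities with $|f(x)-f(y)|\le|x-y|^\beta$ for all $x,y$.

**Proposition 3.5.** *Let $k_n\to\infty$, $k_n=o(n)$ and $a_n=((\log k_n)/k_n)^{1/(2\beta+1)}$. For every $f\in\Sigma$ and every $G$,*

$$\sup_{t\le\tau_{n,k_n}}|f_{n,a_n}(t-a_n)-f(t)|=O(a_n^\beta)\quad\text{a.s.}$$

*Conversely, there are $c>0$ and a cdf $G$ of class $C^\infty$ such that*

$$\limsup_n\ \inf_{\tilde f}\ \sup_{f\in\Sigma}\ \Pr\Big\{\sup_{t\le\tau_{n,k_n}}|\tilde f(t)-f(t)|\ge ca_n^\beta\Big\}\ge\frac12,$$

*where $\tilde f$ ranges over all estimators based on $n$ observations and on knowledge of $G$.*

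*Proof.* The first claim follows from Theorem 3.2, since $\Gamma(k_n,a_n)\asymp a_n^{2\beta}$ and $|\bar f_a(t-a)-f(t)|\le(2a)^\beta$.

For the converse, take a density $g_0$ with Hölder constant at most $1/2$ that equals some $p>0$ on $[-1,1]$. Define $u_j$, $v_j$ and $\mathcal C_{j,n}$ as in (3.4), with $x^*=0$ and with the survival function $S_0$ of $g_0$. Let $\psi$ be odd, Lipschitz and zero off $[-1,1]$, with $\psi(1/2)=\|\psi\|_\infty=1$. For fixed $j$, take $N\asymp1/a_n$ disjoint windows in $(u_j,v_j)$, with centers $t_i$, and put

$$g_i=g_0+2ca_n^\beta\,\psi((\cdot-t_i)/a_n).$$

These functions belong to $\Sigma$ if $c$ is small and $n$ is large.

Let $G\in\mathcal C_{j,n}$. The survival function of $g_i$ equals $S_0$ outside the $i$-th window, and $G$ puts no mass on that window. So the laws of $(Z_1,\delta_1)$ under $g_i$ and $g_0$ differ only in their uncensored parts. Bounding the Kullback-Leibler divergence of one observation by its $\chi^2$ divergence, we see that the divergence for $n$ observations is at most

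$$\kappa:=\frac{nw_{j,n}}p\int(g_i-g_0)^2\le\frac{16c^2}{pS_0(0)}\log k_n.$$

Since $\log N\sim(\log k_n)/(2\beta+1)$, a small $c$, independent of $j$, makes $\kappa\le\frac14\log N$ for large $n$. By Fano's inequality, any rule for identifying $i$ has average error probability at least $1-(\kappa+\log2)/\log N\ge3/4-o(1)$.

An estimator whose error is smaller than $ca_n^\beta$ at all the points $t_i+a_n/2$ identifies $i$. Also $\Pr\{\tau_{n,k_n}\ge v_j\}\to1$, uniformly in $i$ and $G$. So, for large $n$, the minimax probability in the statement is at least $1/2$ for every $G\in\mathcal C_{j,n}$. Choose $n_j$ and assemble $G$ as in the proof of Theorem 3.3. □

The term $\log\log k$ cannot be deleted from Theorem 3.2. To see this, take uncensored uniform data on $[0,1]$, $k=\lfloor n/2\rfloor$ and a small fixed $a$, and apply the classical law of the iterated logarithm to $f_{n,a}(1/4)$. This term has no effect on the threshold (1.2). When it is not negligible compared with $\log(1/a_n)$, however, Theorems 3.2 and 3.3 do not match, and we have not determined the exact worst case rate for such slowly decreasing bandwidths.

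## References

Bitouzé, D., Laurent, B. and Massart, P. (1999). A Dvoretzky-Kiefer-Wolfowitz type inequality for the Kaplan-Meier estimator, *Ann. Inst. H. Poincaré Probab. Statist.*, **35**, 735-763.

Csörgő, S. (1996). Universal Gaussian approximations under random censorship, *Ann. Statist.*, **24**, 2744-2778.

Deheuvels, P. and Einmahl, J.H.J. (2000). Functional limit laws for the increments of Kaplan-Meier product-limit processes and applications, *Ann. Probab.*, **28**, 1301-1335.

Deheuvels, P. and Mason, D.M. (1992). Functional laws of the iterated logarithm for the increments of empirical and quantile processes, *Ann. Probab.*, **20**, 1248-1287.

Diehl, S. and Stute, W. (1988). Kernel density and hazard function estimation in the presence of censoring, *J. Multivariate Anal.*, **25**, 299-310.

Efron, B. (1967). The two sample problem with censored data, *Proc. Fifth Berkeley Symp. Math. Statist. Probab.*, **4**, 831-853.

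Einmahl, U. and Mason, D.M. (2005). Uniform in bandwidth consistency of kernel-type function estimators, *Ann. Statist.*, **33**, 1380-1403.

Fleming, T.R. and Harrington, D.P. (1991). *Counting Processes and Survival Analysis*, Wiley, New York.

Giné, E. and Guillou, A. (1999). Laws of the iterated logarithm for censored data, *Ann. Probab.*, **27**, 2042-2067.

Giné, E. and Guillou, A. (2001). On consistency of kernel density estimators for randomly censored data: rates holding uniformly over adaptive intervals, *Ann. Inst. H. Poincaré Probab. Statist.*, **37**, 503-522.

Giné, E. and Guillou, A. (2002). Rates of strong uniform consistency for multivariate kernel density estimators, *Ann. Inst. H. Poincaré Probab. Statist.*, **38**, 907-921.

Goldberg, Y. (2019). Hoeffding-type and Bernstein-type inequalities for right censored data, arXiv:1903.01991.

Goldie, C.M. and Rogers, L.C.G. (1984). The $k$-record processes are i.i.d., *Z. Wahrsch. Verw. Gebiete*, **67**, 197-211.

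Joag-Dev, K. and Proschan, F. (1983). Negative association of random variables, with applications, *Ann. Statist.*, **11**, 286-295.

Kaplan, E.L. and Meier, P. (1958). Nonparametric estimation from incomplete observations, *J. Amer. Statist. Assoc.*, **53**, 457-481.

Kiefer, J. (1972). Iterated logarithm analogues for sample quantiles when $p_n\downarrow0$, *Proc. Sixth Berkeley Symp. Math. Statist. Probab.*, **1**, 227-244.

Mauro, D. (1985). A combinatoric approach to the Kaplan-Meier estimator, *Ann. Statist.*, **13**, 142-149.

Rényi, A. (1962). Théorie des éléments saillants d'une suite d'observations, *Ann. Fac. Sci. Univ. Clermont-Ferrand*, **8**, 7-13.

Stute, W. (1982). A law of the logarithm for kernel density estimators, *Ann. Probab.*, **10**, 414-422.

Stute, W. (1994). Strong and weak representations of cumulative hazard function and Kaplan-Meier estimators on increasing sets, *J. Statist. Plann. Inference*, **42**, 315-329.

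Stute, W. and Wang, J.-L. (1993). The strong law under random censorship, *Ann. Statist.*, **21**, 1591-1607.
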